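# Matching Can Exactly Mimic Any Covariate-Adaptive Experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching methods are commonly justified by the experiments they resemble. We show that the resemblance can be made exact, for every covariate-adaptive design. Given an unconfounded study of $n$ subjects with known assignment probabilities of at least $\eta$, we construct a matched subsample of about $\eta n$ subjects with exactly the law of the designed experiment. The design may inspect all covariates in advance and may also react to outcomes in order of enrollment. No assumption is made on the covariate space or the outcome model. Consequently, with $K$ arms, uniform randomization of $(K+o(1))m$ subjects is as informative as any such design on $m$ subjects, in all statistical problems at once. The factor $K$ is sharp, even if uniform randomization is replaced by the best design that cannot look ahead. Without any knowledge of the propensity score, optimal subset matching inherits the balance of the optimal experiment in every normed function space. We also find the exact query complexity of mimicry and show that the factor can grow when a design both reorders its subjects and reacts to their outcomes.

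## 1 Introduction

An experimenter sees the covariates and then chooses the treatments. The analyst of an observational study finds the treatments already chosen and can only decide whom to keep. Matching rests on the hope that the second freedom can replace the first, so that pruning uncovers an experiment inside the data [4, 17].

Kallus [13] describes matching methods in just these terms. Pair matching imitates a paired experiment, coarsened exact matching a blocked one, and propensity score matching a completely randomized one. He attributes the success of his error-dual-norm minimizing (EDNM) methods to their imitating a globally balanced experiment. The last analogy is the hardest to justify. In an optimized design [3, 14, 16], in rerandomization [22], and in the Gram–Schmidt walk [11], each assignment depends on the entire sample. Discarding one subject changes what should have happened to all the others. A subsample of size $m$ chosen in advance from a coin-flip trial agrees with a deterministic design with probability $2^{-m}$.

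Existing results do not settle whether such designs can be mimicked. The theory of EDNM gives consistency and rates [13, 15]. For pair matching, the experimental analogy is approximate and can fail [10, 12], and Branson [7] tests which design a matched sample resembles. Exact simulation is available through the replay method for bandits [9, 19], but only for designs that never see a future subject. For the related task of emulating pool-based selection from a stream, the general cost is exponential [24].

A parallel question is how much design can add to simple randomization followed by good analysis. Li and Ding [20] compare rerandomization with regression adjustment asymptotically. Armstrong [1] shows that designs of the kind considered here cannot improve the first-order efficiency bound of the best independent randomization in regular problems. Cytrynbaum [8] bounds what design can do for the unadjusted estimator over smoothness classes. These results leave open whether design can be far more valuable in some high-dimensional, irregular, or finite-sample problem.

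In this paper, we answer both questions with one construction. A recursive matching rule reproduces the law of any design exactly, at the largest retention rate that can hold for all designs (Theorem 1). It follows that a design saves at most a factor $K$ in sample size, whatever the model and estimand (Theorem 2 and Corollary 3), and this factor is attained (Theorem 4). The rule uses the propensity score, but its mere existence gives a guarantee for optimal matching, which does not (Corollary 5). Section 3 establishes the limits of the construction. Proofs are collected in the supplement.

**Set Up.** There are $K\ge2$ arms, labeled $0,\dots,K-1$, and $n$ subjects, indexed by $[n]=\{1,\dots,n\}$ in order of enrollment. Subject $i$ has covariates $X_i$ and potential outcomes $Y_i(t)$, with no interference. We observe $X_i$, the arm $T_i$, and $Y_i=Y_i(T_i)$. Covariates and outcomes take values in standard Borel spaces, and all maps are measurable.

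We write $X=(X_1,\dots,X_n)$ and call the array of all covariates and potential outcomes the *table*. For $A\subseteq[n]$, let $H_A=(i,T_i,Y_i)_{i\in A}$.

**Assumption 1.** Given the table and $T_1,\dots,T_{i-1}$, subject $i$ receives arm $t$ with a probability $e_i(t)$ that depends only on $X$ and $H_{[i-1]}$.

The main example is the *iid model*, in which subjects are iid and $T_i$ is independent of the potential outcomes given $X_i$. Then $e_i(t)=e(t\mid X_i)$ is the propensity score. This is stronger than the mean-independence assumed in [13], because we will reproduce whole distributions.

**Definition 1.** A *design* $\pi$ takes a pool $S\subseteq[n]$ and treats its members in increasing order. It gives subject $i$ arm $t$ with probability $\pi_i(t\mid S,h)$, where $h$ lists the arms and outcomes of the earlier members. These probabilities may depend on $X$ in any way. The design is *covariate-adaptive* if it ignores outcomes. It is *online* if it uses no information about later subjects.

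Every law on assignments factors into successive conditional probabilities. Hence every outcome-free way of assigning a pool is a covariate-adaptive design, including all those named above. Definition 1 also covers bandit algorithms and multistage trials, even when they see all baseline covariates at the start.

## 2 Exact Mimicry

A *matching rule* is a possibly randomized map from the observed data to a subset $S\subseteq[n]$. It may discard subjects from any arm. Let $p_1,\dots,p_n\in[0,1]$ be functions of $X$.

**Definition 2.** A matching rule *mimics* $\pi$ at rates $p$ if, for every table, $(S,T_S)$ has the same law as in the following experiment: enroll each subject $i$ independently with probability $p_i$, and run $\pi$ on the resulting pool.

Both parts of the definition matter. The retained subjects must be a random sample, and given that sample their arms must follow the design. Searching for some subset that agrees with the design does not generally ensure the first.

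**The Matching Rule.** Draw independent uniform variables $U_1,\dots,U_n$ on $[0,1]$, once. For $R\subseteq\{j+1,\dots,n\}$, we define $M_j(R)\subseteq[j]$, the subjects to keep among the first $j$ if exactly those in $R$ are kept afterward. Set $M_0(R)=\emptyset$. For $j\ge1$:

1. Suppose tentatively that $j$ is kept, and compute $A=M_{j-1}(R\cup\{j\})$.
2. *Accept* $j$ if
$$U_j\,e_j(T_j)<p_j\,\pi_j\big(T_j\mid A\cup\{j\}\cup R,\ H_A\big).\tag{1}$$
3. On acceptance, set $M_j(R)=A\cup\{j\}$. Otherwise set $M_j(R)=M_{j-1}(R)$, computed from the same data and the same uniforms.

The matched sample is $S=M_n(\emptyset)$.

**Theorem 1.** *Suppose Assumption 1 holds and, for all $i,t,S,h$ and all histories of the study,*
$$p_i\,\pi_i(t\mid S,h)\le e_i(t).\tag{2}$$
*Then the rule above mimics $\pi$ at rates $p$. If the $e_i(t)$ depend only on $X$, then every design can be mimicked at rates $p$ if and only if $p_i\le\min_t e_i(t)$ for all $i$.*

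The reason is that, whatever the design wants for subject $j$, the chance of rejection is $1-p_j$. A rejection therefore carries no information about the earlier subjects, and their data can be used again as if new. This lets $n$ subjects support exponentially many attempts.

For example, take two subjects, fair coins, and $p_i=1/2$. Let the design assign arm 1 to a lone subject and arms $(0,1)$ to a pair. The rule maps the assignments $(0,0),(1,0),(1,1),(0,1)$ to the pools $\emptyset,\{1\},\{2\},\{1,2\}$. Each pool has probability $1/4$ and carries the prescribed arms.

For a covariate-adaptive design the rule never reads an outcome, so it is honest in the sense of [13]. Every randomization test that is exact under the design is then exact on the matched sample, conditionally on $S$.

**Relation to Earlier Constructions.** For an online design, the two recursive calls agree and the rule reduces to replay [9, 19].

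For deterministic covariate-adaptive designs and fair coins, Theorem 1 gives a bijection between assignments in $\{0,1\}^n$ and pools. The existence of this bijection also follows from Hall's theorem and the reverse Sauer inequality of Bollobás and Radcliffe [6]. The idea of exchanging one coordinate at a time comes from the percolation inequalities of McDiarmid [21] and van den Berg and Kesten [2]. For a design that reacts to outcomes, a coupling obtained from Hall's theorem could depend on unobserved potential outcomes. The recursion uses only observed ones.

### 2.1 The Value of Design

We now pass to experiments of fixed size. In the iid model, fix a function $p$ with $0\le p(x)\le\min_t e(t\mid x)$ and $\rho=\mathbb E\,p(X_1)>0$. Let $P$ be the law of a subject's covariates and potential outcomes, and put
$$dQ=\frac{p(x)}{\rho}\,dP,\qquad \delta=\mathbb P\big(\mathrm{Bin}(n,\rho)<m\big).$$
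Three choices of $p$ are natural:

- If $e\ge\eta$, then $p\equiv\eta$ gives $Q=P$.
- For two arms with $e(1\mid x)\le1-\eta$, the choice $p=\eta\,e(1\mid\cdot)$ gives the treated population.
- The largest choice, $p=\min_te(t\mid\cdot)$, gives the population targeted by matching weights [18].

**Theorem 2.** *In the iid model, for every design on $m$ subjects there is a matching rule that reports failure with probability $\delta$ and otherwise returns $m$ subjects. Conditionally on success, their covariates, arms, and outcomes have exactly the law of the design run on $m$ iid subjects from $Q$. The rule depends on $e$, $p$, and the design, but not on $P$.*

For uniform randomization, $\rho=1/K$, and $\delta\to0$ as soon as $(n-Km)/\sqrt m\to\infty$. Up to the error $\delta$, the trial therefore dominates every design in Blackwell's sense [5]. No subset rule can have a smaller failure probability for all designs, since the design might give everyone arm 0.

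Consider any family of laws $P$, any decision space, and any loss with values in $[0,1]$. All of these may vary with $n$. Let $\mathcal R^{\rm des}(m)$ be the minimax risk over all designs and decision rules on $m$ subjects. Let $\mathcal R^{e}(n)$ be the minimax risk in the iid model with known propensity score $e$.

**Corollary 3.** *If $e\ge\eta$, then for every $\gamma\in(0,1)$,*
$$\mathcal R^{\rm des}(n)\ \le\ \mathcal R^{e}(n)\ \le\ \mathcal R^{\rm des}\big(\lfloor(1-\gamma)\eta n\rfloor\big)+\exp(-\gamma^2\eta n/2).$$

Thus, for a fixed number of arms, design never improves a polynomial minimax rate. Every lower bound proved for a coin-flip trial extends to all designs and estimators, at about half the sample size. Conversely, every guarantee achieved by a design can be achieved after the fact. Here $m$ counts all subjects whose covariates the design sees, so screening a larger population counts toward its size.

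In regular problems, the best independent randomization already attains the efficiency bound [1]. One might expect a well-chosen propensity score to remove the factor $K$ in general. It does not, and neither does adapting to the past.

**Theorem 4.** *Fix $K\ge2$ and $\epsilon\in(0,1/2)$. For all sufficiently large $m$ there is a finite family of laws $P$, in each of which $\mathbb E[Y(1)-Y(0)]$ is either below $1/4$ or above $3/4$, with the following properties.*

1. *Some covariate-adaptive design on $m$ subjects decides which case holds, with error probability at most $\epsilon$ under every law in the family.*
2. *Under every online design on $n\le(1-\epsilon)Km$ subjects, every test has error probability at least $1/2-\epsilon$ under some law in the family.*

Together, Theorems 2 and 4 show that the greatest possible saving from seeing the covariates in advance is asymptotically a factor of exactly $K$.

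### 2.2 Optimal Matching with an Unknown Propensity Score

Corollary 3 cannot hold with an arbitrary unknown propensity score, because uniformly consistent estimation may then be impossible [23]. However, a criterion that depends only on covariates and arms can be optimized without knowing $e$, and the optimum is at least as good as the mimicked experiment.

Let $\Phi$ be any function of $m$ covariate–arm pairs, with values in $[0,\infty]$. Let $Z_1,\dots,Z_m$ be iid covariates from $Q$, and define
$$\Phi^{\rm des}=\min_{t_1,\dots,t_m}\Phi\big((Z_l,t_l)_{l\le m}\big),\qquad \Phi^{\rm match}=\min_{i_1<\dots<i_m}\Phi\big((X_{i_l},T_{i_l})_{l\le m}\big).$$

**Corollary 5.** *In the iid model, for $m\le n$ and every $r$,*
$$\mathbb P(\Phi^{\rm match}\le r)\ \ge\ (1-\delta)\,\mathbb P(\Phi^{\rm des}\le r).$$

For two arms, even $m$, and any normed space of functions, take
$$\Phi\big((x_l,t_l)_{l\le m}\big)=\sup_{\|f\|\le1}\ \frac2m\sum_{l=1}^m(-1)^{t_l+1}f(x_l)$$
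when the arms have equal sizes, and $\Phi=\infty$ otherwise. Then $\Phi^{\rm des}$ is the imbalance of the pure-strategy optimal design of [14]. The minimizer defining $\Phi^{\rm match}$ is EDNM subset matching with pruning allowed in both arms. Its conditional bias for the effect on the retained treated subjects is at most $\|f_0\|\,\Phi^{\rm match}$, where $f_0(x)=\mathbb E[Y(0)\mid X=x]$.

So optimal matching balances as well as the optimal experiment on a constant fraction of the sample, with no geometric or moment condition on the function space. A penalty for unrepresentative subsets can be included in $\Phi$. One can also take $\Phi$ to be a conditional Bayes risk, as in [16].

## 3 Limits of Mimicry

**Computation.** The recursion takes exponential time. This is unavoidable for a rule that treats the design as a black box. Say that a *query* to a deterministic covariate-adaptive design supplies a nonempty pool and returns its assignment.

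**Theorem 6.** *Let the arms be independent and uniform, and let $p_i=1/K$. For every deterministic covariate-adaptive design, the recursion can be run with an expected number of queries at most*
$$(2-1/K)^n-(1-1/K)^n.$$
*Every rule that mimics all such designs through queries needs at least this many in expectation for some design.*

A design can therefore have a large computational advantage over black-box matching, although its statistical advantage is bounded.

**Choosing Whom to Treat Next.** Definition 1 fixes the order in which outcomes become available. A *$B$-wave design* relaxes this. In each of $B$ waves it chooses which remaining members of the pool to treat, and how, using the covariates and all earlier results. Everyone is treated by the last wave.

**Theorem 7.** *Suppose Assumption 1 holds and the $e_i(t)$ depend only on $X$.*

1. *Every $B$-wave design can be mimicked whenever $Bp_i\le\min_te_i(t)$ for all $i$.*
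2. *With three subjects and fair coins, some two-wave design cannot be mimicked at rates $p_i=1/2$.*

Theorem 2 therefore extends to $B$ waves with $p\le\min_te(t\mid\cdot)/B$, and such designs save at most a factor $KB$. The second part shows that the restriction on order in Theorem 1 cannot simply be dropped. We do not know whether a bound independent of $B$ holds.

## 4 Conclusion

We showed that an unconfounded study with overlap contains an exact copy of every covariate-adaptive experiment on a constant fraction of its subjects. The same holds for experiments that also react to outcomes in order of enrollment. When the assignment probabilities are known, the copy can be extracted, and this fixes the greatest value of design at a factor $K$ in sample size. When they are unknown, optimal matching still does as well as the copy on any criterion of balance. Two problems remain open: the dependence on the number of freely chosen waves, and polynomial-time mimicry of particular designs such as the Gram–Schmidt walk.

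# Supplementary Material

**Proofs**

*Proof of Theorem 1.* Condition on the table throughout. Let $\mathcal G_j$ be generated by $(T_i,U_i)_{i\le j}$. By construction, $M_j(R)$ is $\mathcal G_j$-measurable for each fixed $R$.

For an assignment $a$ on a set $A$, write $h_i(a)=(l,a_l,Y_l(a_l))_{l\in A,\,l<i}$. We claim that for all $j$, all $R\subseteq\{j+1,\dots,n\}$, all $A\subseteq[j]$, and all $a$,
$$\mathbb P\big(M_j(R)=A,\ T_A=a\big)=\prod_{i\in[j]\setminus A}(1-p_i)\ \prod_{i\in A}p_i\,\pi_i\big(a_i\mid A\cup R,\ h_i(a)\big).\tag{3}$$

This is trivial for $j=0$. Assume it for $j-1$ and fix $R$. Put $A^+=M_{j-1}(R\cup\{j\})$ and
$$q(t)=\pi_j\big(t\mid A^+\cup\{j\}\cup R,\ H_{A^+}\big).$$
The probability vectors $q$ and $e_j$ are $\mathcal G_{j-1}$-measurable. Given $\mathcal G_{j-1}$, the arm $T_j$ has law $e_j$ and $U_j$ is an independent uniform. By (1) and (2),
$$\mathbb P(\text{accept},\,T_j=t\mid\mathcal G_{j-1})=p_jq(t),\qquad \mathbb P(\text{reject}\mid\mathcal G_{j-1})=1-p_j.\tag{4}$$
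The first identity also holds when $e_j(t)=0$, since both sides then vanish.

Suppose $j\notin A$. The event in (3) is the intersection of rejection with $\{M_{j-1}(R)=A,\ T_A=a\}$, which belongs to $\mathcal G_{j-1}$. The second identity in (4) and the induction hypothesis give (3).

Suppose $j\in A$, and let $A'=A\setminus\{j\}$. The event in (3) is the intersection of $\{\text{accept},\ T_j=a_j\}$ with
$$\{M_{j-1}(R\cup\{j\})=A',\ T_{A'}=a_{A'}\}\in\mathcal G_{j-1}.$$
On this event $q(a_j)=\pi_j(a_j\mid A\cup R,h_j(a))$. Since $A'\cup(R\cup\{j\})=A\cup R$, the first identity in (4) and the induction hypothesis again give (3).

At $j=n$ and $R=\emptyset$, equation (3) is the law required by Definition 2.

If $p_i\le\min_te_i(t)$, then (2) holds for every design. Conversely, suppose the $e_i(t)$ depend only on $X$. Mimicking the design that gives everyone arm $t$ requires $p_i=\mathbb P(i\in S)\le\mathbb P(T_i=t)=e_i(t)$. $\square$

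*Proof of Theorem 2.* If the design has a random seed that is available to the analyst, draw it first and condition on it. Extend the design to all pools as follows. If $|S|\ge m$, run it on the first $m$ members and give the others arm 0. If $|S|<m$, give everyone arm 0.

Apply Theorem 1 with $p_i=p(X_i)$. Return the first $m$ members of $S$, or report failure if $|S|<m$.

Theorem 1 holds for each table. Hence the joint law of the table, $S$, and $T_S$ is that obtained by drawing iid subjects, enrolling each independently with probability $p(X_i)$, and running the extended design. Under that law the enrollment indicators are iid Bernoulli$(\rho)$. Given the indicators, the enrolled subjects are iid from $Q$. Failure thus has probability $\delta$, and on success the first $m$ members have the stated law. $\square$

*Proof of Corollary 3.* Independent assignment according to $e$ is itself a design, which gives the first inequality.

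For the second, let $m=\lfloor(1-\gamma)\eta n\rfloor$ and $p\equiv\eta$, so that $Q=P$. Given a design and a decision rule on $m$ subjects, apply that decision rule to the output of Theorem 2, and decide arbitrarily on failure. At every $P$, the risk increases by at most $\delta$. Chernoff's bound gives $\delta\le\exp(-\gamma^2\eta n/2)$. Take the supremum over $P$ and then the infimum over designs and decision rules. $\square$

*Proof of Theorem 4.* The construction uses additive secret sharing. Fix $k\ge3$ such that $(4K/\epsilon)(1-\epsilon)^k\le\epsilon$, and let $N=\lceil(\epsilon/4)(m/k)^k\rceil$. Identify the arms with $\mathbb Z_K$. Covariates $x=(J,L,V)$ are uniform on
$$[k]\times\mathbb Z_N\times\mathbb Z_K^k.$$

A *key* is a tuple $c=(x^1,\dots,x^k)$ with $J(x^j)=j$ for each $j$ and $\sum_jL(x^j)=0$. Its *prescribed arms* are the coordinates of $a(c)=\sum_jV(x^j)$. A data set *opens* $c$ if, for every $j$, it contains a subject with covariates $x^j$ and arm $a(c)_j$.

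A law in the family is specified by:

- a bit $\theta$;
- for each key $c$, bits $b_{c,1},\dots,b_{c,k}$ summing to $\theta$ modulo 2;
- for each $x$, an integer $\mu_x\in\{1,\dots,m^2\}$.

Let $\beta(x,t)\in[0,1/4)$ be a fixed injective encoding of the list of those bits $b_{c,j}$ for which $x^j=x$ and $a(c)_j=t$. A subject with covariates $x$ has potential outcomes
$$Y(t)=\mu_x+\theta\,\mathbb I[t=1]+\beta(x,t).$$
The average effect differs from $\theta$ by less than $1/4$, so the task is to determine $\theta$.

*Part 1.* Let $m_j$ be the number of subjects with $J=j$. As $m\to\infty$, with probability tending to one we have $D:=\prod_jm_j\ge\frac12(m/k)^k$.

Condition on the $J$'s and consider the $D$ tuples containing one subject of each type. Their $L$-sums are uniform. They are also pairwise independent, because each tuple contains a subject absent from any other given tuple. By Chebyshev's inequality, the probability that no sum vanishes is at most $N/D\le\epsilon/2+o(1)$.

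For large $m$, the sample therefore contains a key with probability at least $1-\epsilon$. The design gives the members of one key their prescribed arms. Their outcomes reveal its $k$ bits, and hence $\theta$.

*Part 2.* Fix an online design, condition on any seed, and fix a law in the family. Consider subjects $i_1<\dots<i_k$. Their types are distinct with probability $k!/k^k$. Condition on everything before subject $i_k$ arrives and on that subject's type. Its coordinates $L$ and $V$ are still independent and uniform.

Given distinct types, the $L$-sum thus vanishes with probability $1/N$. Independently, the $k-1$ arms already assigned agree with the prescribed ones with probability $K^{-(k-1)}$. The probability of opening any key is therefore at most
$$\binom nk\frac{k!}{k^k}\,\frac{K^{1-k}}N\ \le\ \frac{4K}{\epsilon}\Big(\frac n{Km}\Big)^k\ \le\ \epsilon.$$

Now put a prior on the family. Let $\theta$ be fair. Given $\theta$, let the bit vectors of different keys be independent and uniform subject to their parity. Let the $\mu_x$ be uniform and independent of each other and of everything else.

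Call a data set *uninformative* if it opens no key, its covariate values are distinct, and all its outcomes have integer part in $\{2,\dots,m^2\}$. A covariate value repeats with probability at most $n^2/N=o(1)$, as $k\ge3$. Some $\mu_{X_i}$ lies in $\{1,m^2\}$ with probability at most $2n/m^2=o(1)$. For large $m$, the data are therefore uninformative with probability at least $1-2\epsilon$.

The probability of a data set given $\theta$ is the product of its covariate probabilities, its assignment probabilities, and the prior probability of the potential outcomes it displays. The first two factors do not involve $\theta$. An uninformative data set shows fewer than $k$ bits of each key, so the third factor is $m^{-2n}2^{-s}$ under either value of $\theta$, where $s$ is the number of bits shown.

The posterior of $\theta$ is thus fair on uninformative data. Every test has average error at least $(1-2\epsilon)/2$, and so has at least this error under some law. $\square$

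*Proof of Corollary 5.* Apply Theorem 2 to the design that chooses the lexicographically first minimizer of $\Phi$. Conditionally on success, the value of $\Phi$ on the returned subjects is distributed as $\Phi^{\rm des}$. These subjects are a feasible choice in the definition of $\Phi^{\rm match}$. $\square$

*Proof of Theorem 6.* Write $p=1/K$. Let $C_j(R)$ count the calls to $M_0$ made in evaluating $M_j(R)$. This count is $\mathcal G_j$-measurable, and
$$C_j(R)=C_{j-1}(R\cup\{j\})+\mathbb I[\text{reject}]\,C_{j-1}(R).$$
By (4) and induction, $\mathbb E\,C_j(R)=(2-p)^j$.

Also by induction, $M_j(R)\cup R$ is the argument of one of these calls. Hence every pool appearing in (1) is the argument of a call to $M_0$, and it suffices to query the design at each call with a nonempty argument. The call $M_0(\emptyset)$ occurs exactly when the output is empty, which has probability $(1-p)^n$. This gives the upper bound.

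For the lower bound, draw the assignments $\sigma(S)$ independently and uniformly for all nonempty $S$. Whether the rule ever queries $S$ is determined by the data, its internal randomness, and $(\sigma(S'))_{S'\ne S}$. These are jointly independent of $\sigma(S)$.

If the rule returned $S$ without querying it with positive probability, it would violate $T_S=\sigma(S)$ with positive probability. Therefore
$$p^{|S|}(1-p)^{n-|S|}=\mathbb P(\text{return }S)\le\mathbb P\big(\text{query }S,\ \sigma(S)=T_S\big)=p^{|S|}\,\mathbb P(\text{query }S).$$
The expected number of queries is at least
$$\sum_{S\ne\emptyset}(1-p)^{n-|S|}=(2-p)^n-(1-p)^n.$$
This is an average over designs, so some design attains at least this value. $\square$

*Proof of Theorem 7.* Condition on the table.

*Part 1.* By drawing its seed first, we may take the design to be deterministic. We must produce a pool with the right law on which the observed arms agree with the design. We use induction on $B$. The case $B=1$ is Theorem 1, so let $B\ge2$.

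We first separate the first wave from the rest. Suppose that each subject $i$, independently, belongs to a set $\Pi_1$ with probability $p_i$, to a disjoint set $\Pi_2$ with probability $p_i$, and otherwise to neither. Regard these statuses as auxiliary arms $1,2,0$. Consider the covariate-adaptive design that gives auxiliary arm 1 to the first wave of a pool and auxiliary arm 2 to its other members.

Condition (2) holds, and test (1) reduces to checking that a subject has the requested status. Theorem 1 thus gives a deterministic map $g$ such that $g(\Pi_1,\Pi_2)$ contains each subject independently with probability $p_i$. By construction, for all disjoint $A$ and $R$, the first wave of the pool $g(A,R)$ lies in $A$ and its other members lie in $R$.

We now obtain $\Pi_1$ and $\Pi_2$ from the study. Independently label each subject *early* with probability $1/B$ and *late* otherwise, and condition on the labels.

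For each set $R$ of late subjects, define a covariate-adaptive design on early pools $A$. It gives the first wave of $g(A,R)$ its prescribed arms and gives the rest of $A$ arm 0. Apply Theorem 1 to the early subjects at rates $Bp_i$, and call the result $\Pi_1(R)$. For every fixed $R$, this set includes early subjects independently at these rates. Moreover, the first wave of $g(\Pi_1(R),R)$ has received its prescribed arms, so its outcomes are observed.

Condition further on the early data and the randomness just used. Define a design on late pools $R$ as follows. It runs waves $2,\dots,B$ of the original design on $g(\Pi_1(R),R)$, using the observed first-wave outcomes. In the last wave it gives the unused members of $R$ arm 0. This is a $(B-1)$-wave design known to the analyst.

The conditioning has not changed the law of the late arms. By induction, we can mimic this design at rates $Bp_i/(B-1)$. Call the resulting pool $\Pi_2$, and set $\Pi_1=\Pi_1(\Pi_2)$.

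Given the labels, the conditional law of $\Pi_2$ does not depend on the early data or randomness. So $\Pi_2$ is independent of them, and given $\Pi_2$ the set $\Pi_1$ still includes early subjects independently at rates $Bp_i$. Averaging over the labels, the statuses are independent and each subject belongs to each of $\Pi_1,\Pi_2$ with probability $p_i$. Hence $g(\Pi_1,\Pi_2)$ has the required law, and its arms agree with the design in every wave.

*Part 2.* Let $Y_i(1)=0$ for all $i$, and let $(Y_1(0),Y_2(0),Y_3(0))=(u,v,w)\in\{0,1\}^3$. Consider the following design.

- On $\{1,2,3\}$, give subject 1 arm 0. Then give subjects $(2,3)$ the arms $(1,0)$ if $u=0$ and $(0,1)$ if $u=1$.
- On $\{1,2\}$, give subject 2 arm 0 and then subject 1 arm $v$.
- On $\{1,3\}$, give subject 3 arm 0 and then subject 1 arm $w$.
- On every other pool, give everyone arm 1.

Suppose a rule mimics this design, so that it returns each pool with probability $1/8$. Put
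$$f_S(u,v,w)=8\,\mathbb P(\text{return }S,\ T_1=0)\in[0,1].$$
Then $\sum_Sf_S=4$. No $f_S$ depends on $u$, because $1-f_S=8\,\mathbb P(\text{return }S,\ T_1=1)$ and $u$ is unobserved when $T_1=1$. The design forces
$$f_{\{1,2,3\}}=1,\qquad f_{\{1,2\}}=1-v,\qquad f_{\{1,3\}}=1-w,\qquad f_{\{1\}}=0.$$

Only $T=(0,1,1)$ contributes to $f_{\{2,3\}}$. This assignment reveals neither $v$ nor $w$, so $f_{\{2,3\}}$ is constant.

Only $(0,1,0)$ and $(0,1,1)$ contribute to $f_{\{2\}}$, which we may evaluate at $u=0$. There the assignment $(0,1,0)$ must always return $\{1,2,3\}$, since it has probability $1/8$ and is the only assignment compatible with that pool. Only $(0,1,1)$ remains, so $f_{\{2\}}$ is constant. The same argument at $u=1$ shows that $f_{\{3\}}$ is constant.

It follows that $f_\emptyset=v+w+\text{const}$. This function takes values that differ by 2, contradicting $0\le f_\emptyset\le1$. $\square$
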